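\documentclass[a4paper,10pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\newtheorem{lem}{Lemma}
\newtheorem{theor}{Theorem}
\DeclareMathOperator{\dft}{DFT}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\supp}{supp}
\newcommand{\mypar}[1]{\smallskip{\bf #1.}}

\title{Trading Stages for Additions in Walsh-Hadamard Transform Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study exact linear algorithms for the Walsh-Hadamard transform on $N=2^n$ points, with two-operand additions and arbitrary constants. Their depth is at least $n$, and at depth $n$ they need $Nn$ additions. We show that at depth $n+1$, with unbounded fan-out, $O(N\sqrt n\log^c n)$ additions suffice for some constant $c$. This is within a factor $O(\log^c n)$ of the known lower bound for unrestricted depth. For networks of blocks with at most two inputs and two outputs, on any number of wires, the smallest size with $n+s$ stages is $\Theta(Nn/2^s)$ for $0\le s\le\frac12\log n-c\log\log n$. For the discrete Fourier transform, we obtain $N\sqrt{\log N}(\log\log N)^{O(1)}$ additions at depth $(1+o(1))\log N$ for infinitely many lengths $N$, and at depth $(2+o(1))\log N$ for all lengths.
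\end{abstract}

\section{Introduction}
The \emph{Walsh-Hadamard transform} (WHT) on $N=2^n$ points is classically computed by $n$ stages of $N/2$ butterflies. Serre and P\"uschel \cite{SP} determined all the ways of connecting these stages with linear permutations. Each of the resulting algorithms has depth $n$ and performs $Nn$ additions. The depth cannot be improved, since every output depends on $2^n$ inputs. The number of additions can: it was recently shown to be $\Theta(N\sqrt n)$ when depth and constants are unrestricted (see \cite[Section~14.3]{Ye}).

In this article, we ask how much depth this saving requires. We show that none of it is available at depth $n$, and that all of it, up to a power of $\log n$, is available at depth $n+1$ (Theorem~\ref{trm:one}). If the stages must consist of $2\times2$ blocks, the transition is gradual: $s$ extra stages save a factor $\Theta(2^s)$, until the unrestricted bound is nearly reached (Theorem~\ref{trm:net}). We also give a weaker result for the \emph{discrete Fourier transform} (Theorem~\ref{trm:dft}).

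\subsection{Background and notation}
\mypar{Hadamard matrix} The WHT multiplies a vector by
\[
H_n=H_1^{\otimes n}=\left((-1)^{y^Tx}\right)_{y,x\in\mathbb F_2^n},\qquad H_1=\begin{pmatrix}1&1\\1&-1\end{pmatrix}.
\]
It satisfies $H_n^2=2^nI$. Logarithms are in base $2$, and all implied constants are absolute.

\mypar{Algorithm} A \emph{stage} is a complex matrix, possibly rectangular, with at most two non-zero entries per row. A row with two non-zero entries computes $\alpha u+\beta v$, and counts as one \emph{addition}. An \emph{algorithm} of \emph{depth} $D$ for a matrix $M$ is a factorization $M=M_D\cdots M_1$ into stages. Its \emph{cost} is its number of additions. If $M$ is square, its \emph{unit cost} is its cost divided by the order of $M$.

This is the usual model of linear circuits with fan-in two: a value crosses for free the stages in which it is not used, and the depth is the length of a longest path. We call an algorithm \emph{narrow} if its stages also have at most two non-zero entries per column, i.e., if its fan-out is two. The \emph{classical algorithm} for $H_n$ applies the factors $H_1$ one after the other. It is narrow, and has depth $n$ and unit cost $n$.

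\mypar{Network} A \emph{network} is an algorithm in which every stage, after permuting its rows and columns, is block diagonal with blocks of format $2\times2$, $1\times2$, $2\times1$ or $1\times1$. The last ones are wires, and the \emph{size} of the network is the number of the others. The algorithms of \cite{SP} are networks with $n$ stages and size $Nn/2$.

\mypar{Known bounds} The optimality of the fast Fourier transform in restricted models goes back to Papadimitriou \cite{Papadimitriou} and Pan \cite{Pan}. Alman and Rao \cite{AR} improved the leading constant for the WHT by splitting a Hadamard matrix into a low-rank and a sparse part (see also \cite{AW}). OpenAI then saved a power of $n$ \cite{OA1,OA2}. The lower bound $\Omega(N\sqrt n)$ for unrestricted depth is also due to OpenAI, and the matching upper bound to Alman; we refer to \cite[Section~14.3]{Ye} for these two results. Ye determined the tradeoff between wires and layers of \emph{unbounded} fan-in. We use the following case of \cite[Theorem~14.1]{Ye}: for every $m\ge1$ and $d=\lfloor\sqrt m\rfloor+1$,
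\begin{equation}\label{equ:ye}
H_m=L_d\cdots L_1,\text{ where the $L_k$ are rational and have $O(d\,2^m)$ non-zero entries in total.}
\end{equation}

\subsection{Problem statement}
Each factor in \eqref{equ:ye} can be computed by binary trees of copies followed by binary trees of additions, in depth $O(m)$. Therefore,
\begin{equation}\label{equ:start}
H_m\text{ has a narrow algorithm of unit cost $O(\sqrt m)$ and depth $O(m^{3/2})$.}
\end{equation}
The classical algorithm has the best depth, and \eqref{equ:start} has the best order of cost. We look for the smallest cost at each depth in between. We are not aware of an earlier algorithm with cost $o(Nn)$ and depth $(1+o(1))n$.

\subsection{Algorithms with one extra stage}
Our main result, proved in Section~\ref{sec:one}, shows that nearly the whole tradeoff takes place in a single step.

\begin{theor}\label{trm:one}
There is a constant $c$ such that, for all $n\ge2$:
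\begin{itemize}
\item Every algorithm of depth $n$ for $H_n$ has cost at least $Nn$.
\item There is an algorithm of depth $n+1$ for $H_n$, with rational constants, that has cost $O(N\sqrt n\log^cn)$.
\end{itemize}
\end{theor}

The first part is a short counting argument in the spirit of \cite{Papadimitriou,Pan}; the contribution is the second. By the bound $\Omega(N\sqrt n)$, no further increase of the depth saves more than a factor $O(\log^cn)$.

\mypar{Scope} Our upper bounds are asymptotic and assume exact arithmetic. The implied constants are large, and we make no claim about numerical stability.

\subsection{Networks with several extra stages}
The algorithm of Theorem~\ref{trm:one} sends some values to many additions at once. A network needs stages to make these copies. The following theorem, proved in Section~\ref{sec:net}, gives the resulting tradeoff. Table~\ref{tab:sum} summarizes both models.

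\begin{theor}\label{trm:net}
For integers $n\ge2$ and $s\ge0$, the smallest size $B(n,s)$ of a network with $n+s$ stages for $H_n$ satisfies
\[
\frac{Nn}{2^{s+1}}\le B(n,s)\le O\left(\frac{Nn}{2^s}+N\sqrt n\log^cn\right).
\]
In particular, $B(n,s)=\Theta(Nn/2^s)$ for $s\le\frac12\log n-c\log\log n$. If all the stages are required to be $N\times N$ matrices, the size is at least $Nn/(2s+2)$.
\end{theor}

The last statement shows that the exponential saving needs more than $N$ wires in some stage.

\begin{table}[t]\centering
\begin{tabular}{@{}llll@{}}
\toprule
Model&Depth&Lower bound&Upper bound\\
\midrule
Algorithm (cost)&$n$&$Nn$&$Nn$\\
&$n+1$ or more&$\Omega(N\sqrt n)$ (known)&$O(N\sqrt n\log^cn)$\\
\midrule
Network (size)&$n$&$Nn/2$&$Nn/2$\\
&$n+s$, $s\le s^*$&$Nn/2^{s+1}$&$O(Nn/2^s)$\\
&$n+s$, $s>s^*$&$\Omega(N\sqrt n)$ (known)&$O(N\sqrt n\log^cn)$\\
\bottomrule
\end{tabular}
\caption{Bounds for $H_n$ as a function of the depth, with $s^*=\frac12\log n-c\log\log n$.}\label{tab:sum}
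\end{table}

\subsection{Other transforms}
\mypar{Ordering and scaling} Permutations and scalings are free in both models. Theorems~\ref{trm:one} and~\ref{trm:net} thus also cover the sequency ordered WHT and, with real constants, the orthogonal WHT.

\mypar{Discrete Fourier transform} The lower bounds in these two theorems only use that $H_n$ has orthogonal rows and entries of modulus $1$. They hold for $\dft_{2^n}$ as well. Section~\ref{sec:dft} proves the following upper bound.

\begin{theor}\label{trm:dft}
For infinitely many lengths $N$, $\dft_N$ has an algorithm of depth $(1+o(1))\log N$ and cost $N\sqrt{\log N}(\log\log N)^{O(1)}$. For all lengths $N\to\infty$, the same cost is achieved at depth $(2+o(1))\log N$.
\end{theor}

\section{Proof of Theorem~\ref{trm:one}}\label{sec:one}
The main idea is to write $H_n$ as a sum in which all terms but one factor through a small dimension. On these terms, the classical algorithm is cheap. The remaining term needs fewer than $n$ stages, and the stages gained are spent on a cheaper algorithm.

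We reduce the depth in three steps. Lemmas~\ref{lem:inplace} and~\ref{lem:linear} bring it from $O(n^{3/2})$ to $O(n)$. Lemmas~\ref{lem:rank} and~\ref{lem:log} bring it to $n+O(\log n)$. Lemma~\ref{lem:odd} is then used to reach $n+1$. All the constants in these constructions are rational. We start with the rules for combining algorithms.

\mypar{Free operations} A matrix with at most one non-zero entry per row and per column can be merged into an adjacent stage, so we give it depth and cost $0$. The invertible ones are called \emph{monomial}. Replicating outputs can be merged into the last stage too. This adds at most one addition per output, but does not preserve narrowness.

\mypar{Products} For a product, depths and costs add. For a direct sum, costs add and the depth is the maximum. As $A\otimes B=(A\otimes I)(I\otimes B)$, depths and unit costs add for a Kronecker product of square matrices. These operations preserve narrowness.

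\mypar{Sums} For sums, we use Kraft's inequality in the standard way \cite{Golumbic}.

\begin{lem}\label{lem:sum}
Let $A_1,\dots,A_r$ be $q\times q$ matrices with algorithms of depths $D_j$, and let $\ell_j\ge0$ be integers with $\sum_j2^{-\ell_j}\le1$. With $(r-1)q$ further additions, we obtain an algorithm for $\sum_jA_j$ of depth $\max_j(D_j+\ell_j)$. If the given algorithms are narrow, we also obtain a narrow one of depth $\max_j(D_j+2\ell_j)$.
\end{lem}
\begin{proof}
There is a binary tree with $r$ leaves in which leaf $j$ has depth at most $\ell_j$. We run all the algorithms on the same input, and add their results along this tree. In the narrow case, we also use the tree to distribute the input.
\end{proof}

\subsection{An in-place factorization}
A \emph{shear layer} performs updates $u\gets u+\gamma v$ on disjoint pairs of coordinates $(u,v)$, where $\gamma\ne0$ may depend on the pair. Its \emph{density} is the fraction of the coordinates that belong to a pair. We first rewrite \eqref{equ:ye} with shear layers, so that we can take Kronecker powers without increasing the dimension. We borrow and restore occupied coordinates as in \cite{Catalytic} and \cite[Section~3]{OA2}, and use a pipeline to keep the layers few.

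\begin{lem}\label{lem:inplace}
For every integer $b\ge1$, there is an integer $m$ with $b\le m=O(b)$ such that $H_m$ is a product of monomial matrices and of $\Lambda=O(m^{3/2})$ shear layers, whose densities satisfy
\[
\sum_{i=1}^\Lambda p_i\le\sum_{i=1}^\Lambda\sqrt{p_i}=O(\sqrt m).
\]
\end{lem}
\begin{proof}
Let $H_b=L_d\cdots L_1$ be given by \eqref{equ:ye}, with $d\ge 2$ and $W=O(d\,2^b)$ non-zero entries. After deleting zero rows and the matching columns, the intermediate dimensions sum to at most $W$. Let $R$ be the power of two with $d\le R<2d$. Choose $w$ such that $2^w=O(d)$ and $2^{w+b}\ge2R\,2^b+2W$, and set $m=w+b$.

We view the $2^m$ coordinates as $2^w$ vectors of length $2^b$, and select $2R$ of them, $x_1,\dots,x_R$ and $y_1,\dots,y_R$. Among the other coordinates, we choose registers $u_1,\dots,u_{d-1}$ of the intermediate dimensions, and $W$ \emph{spare} coordinates. They hold arbitrary data, which will be restored.

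\emph{Transfers.} A transfer is an update $v'\gets v'+Lv$, where $v$ and $v'$ are disjoint lists of non-spare coordinates and $L$ has at most $W$ non-zero entries. We claim that it takes $O(m)$ shear layers with $\sum\sqrt{p_i}=O(1)$. Assign a spare coordinate $e_{ij}$ to each $L_{ij}\ne0$, and consider the updates
\[
\Gamma:\ e_{ij}\gets e_{ij}+L_{ij}v_j,\qquad\qquad\Sigma:\ v'_i\gets v'_i+\sum_je_{ij}.
\]
Applying $\Gamma,\Sigma,\Gamma^{-1},\Sigma^{-1}$ in this order performs the transfer. For $\Sigma$, we sum the $e_{ij}$ of each row in place, by adding neighbors, then neighboring partial sums, and so on. We add the total to $v'_i$, and undo the summation. There are at most $m$ levels, and level $h\ge0$ has at most $W/2^h$ pairs, hence density at most $2^{-h}$. Up to a scaling of the $e_{ij}$, $\Gamma$ is the transpose of an update of the same type. Transposes and inverses of shear layers are shear layers, which proves the claim.

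\emph{Pipeline.} For $1\le i\le R$ and $1\le k\le d$, operation $(i,k)$ is $u_k\gets u_k+L_ku_{k-1}$, where $u_0$ stands for $x_i$ and $u_d$ for $y_i$. We execute them in lexicographic order. Let $T$ be the $R\times R$ lower triangular matrix of ones. If the registers start at zero, then $u_k=L_k\cdots L_1(T^kx)_i$ after operation $(i,k)$, for $k<d$. By linearity, the effect on $y$ is in general
\[
y\gets y+(T^{d-1}\otimes H_b)x+Fu,
\]
where $u$ is the initial content of the registers and $F$ is some matrix. We restore the registers by undoing the operations with $k<d$ in reverse order. We then repeat both phases without the operations with $k=1$, and with $-L_d$ in place of $L_d$. This subtracts $Fu$.

Two operations share a register only if their indices $k$ differ by at most $1$. Scheduling $(i,k)$ at time $2i+k$ thus preserves the order of any two such operations. Simultaneous operations use disjoint registers and distinct matrices $L_k$, so they form one transfer. The whole procedure takes $O(d)$ transfers.

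Likewise, $T^{d-1}\otimes I$ consists of $d-1$ rounds of the updates $x_i\gets x_i+x_{i-1}$, $i=2,\dots,R$. Scheduling update $i$ of round $k$ at time $2k+i$ gives $O(d)$ shear layers. We apply the inverse of this map to $x$ before the pipeline, and the map itself afterwards. We obtain $y_i\gets y_i+\gamma H_bx_i$ for all $i$, where any $\gamma\ne0$ is reached by scaling $L_d$.

\emph{Assembly.} The updates $y_i\gets y_i+H_bx_i$, $x_i\gets x_i-2^{-b}H_by_i$, $y_i\gets y_i+H_bx_i$ map $(x_i,y_i)$ to $(-2^{-b}H_by_i,H_bx_i)$. Up to a monomial matrix, this applies $H_b$ to the $2R$ selected vectors. Repeating it $2^w/(2R)=O(1)$ times gives $I_{2^w}\otimes H_b$. Finally, $H_w\otimes I_{2^b}$ takes $2w=O(d)$ shear layers, because
\[
H_1=Z\diag(1,-2)Z^T,\qquad\text{where }Z=\begin{pmatrix}1&0\\1&1\end{pmatrix}.
\]
In total, $\Lambda=O(dm)$ and $\sum_i\sqrt{p_i}=O(d)$.
\end{proof}

\subsection{Linear depth}
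We now fix $n\ge2$. A pair $(a,g)$ with $a,g\ge1$ is \emph{feasible} if, for every $\nu\le n$, $H_\nu$ has a narrow algorithm of unit cost at most $a\sqrt\nu$ and depth at most $g\nu$. The next proof uses the tensor amplification of \cite[Section~2]{OA2}. It serves there to lower the cost, and here to lower the depth.

\begin{lem}\label{lem:linear}
There is a feasible pair with $a=O(\log^cn)$ and $g=O(1)$, for an absolute constant $c$.
\end{lem}
\begin{proof}
Let $(a,g)$ be feasible. The matrix
\[
H_1\diag(2,1)H_1\diag(1,3)H_1=\begin{pmatrix}6&0\\10&-8\end{pmatrix}
\]
equals $Z$ up to invertible diagonal factors. Hence, for $j\le n$,
\begin{equation}\label{equ:zeta}
Z^{\otimes j}\text{ has a narrow algorithm of unit cost at most $3a\sqrt j$ and depth at most $3gj$.}
\end{equation}

Take $m$ from Lemma~\ref{lem:inplace}, and write $\nu=mf+\rho$ with $0\le\rho<m$. Then $H_\nu=H_m^{\otimes f}\otimes H_\rho$. Raising each factor of $H_m$ to the Kronecker power $f$ gives
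\begin{equation}\label{equ:amp}
H_\nu=(I\otimes H_\rho)\,X_\Lambda\cdots X_1,
\end{equation}
where $X_i$ comes from the $i$th shear layer and absorbs the neighboring monomial matrices. Up to monomial factors, this layer is a direct sum of copies of $Z$ and of an identity. Therefore, up to monomial factors, $X_i$ is a direct sum of matrices $Z^{\otimes j}$. The summand containing a uniformly random coordinate has an exponent $j$ that is binomial, with $f$ trials and mean $p_if$.

We call a summand \emph{light} if $j\le2p_if$, and \emph{heavy} otherwise. We compute the light ones with \eqref{equ:zeta}. We compute the heavy ones factor by factor, with depth and unit cost at most $j$. Thus $X_i$ has depth at most $6gp_if+f$. A heavy summand satisfies $j\le2(j-p_if)$, and the variance of $j$ is at most $p_if$. The unit cost of $X_i$ is therefore at most
\[
3a\,\mathbb E\sqrt j+2\,\mathbb E|j-p_if|\le(3a+2)\sqrt{p_if}.
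\]
We use \eqref{equ:start} for $H_\rho$, and sum over $i$. The unit cost of \eqref{equ:amp} is $O(a\sqrt\nu)$, and its depth is
\[
O\left(g\sqrt m\,f+m^{3/2}f+\rho^{3/2}\right)=O\left(\left(g/\sqrt m+\sqrt m\right)\nu\right).
\]
Choosing $b=\lceil g\rceil$ in Lemma~\ref{lem:inplace} shows that $(Ca,C\sqrt g)$ is feasible, for an absolute constant $C\ge2$.

By \eqref{equ:start}, there is a feasible pair with $a_0=O(1)$ and $g_0=O(\sqrt n)$. After $k$ iterations, we have $a=C^ka_0$ and $g\le C^2g_0^{1/2^k}$. We take $k=\lceil\log\log n\rceil$.
\end{proof}

From now on, $(a,g)$ is the pair given by Lemma~\ref{lem:linear}.

\subsection{Separating a part of low rank}
The heavy summands are rare. If we drop them, the depth falls well below $\nu$, and the error has low rank.

\begin{lem}\label{lem:rank}
There are constants $\Lambda$, $\nu_0$ and $\varepsilon>0$ such that, for $\nu_0\le\nu\le n$,
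\[
H_\nu=S+\sum_{i=1}^\Lambda U_iV_i,
\]
where each $V_i$ has at most $2^{(1-\varepsilon)\nu}$ rows. The matrices $S$, $U_i$ and $V_i$ have narrow algorithms of cost $O(a\sqrt\nu\,2^\nu)$. The depth is at most $\nu/2$ for $S$, and $O(\nu)$ for $U_i$ and $V_i$.
\end{lem}
\begin{proof}
As $g=O(1)$, we can fix a constant $m$ in Lemma~\ref{lem:inplace} such that $6g\sum_ip_i\le m/4$. We discard the empty layers, so that the $p_i$ are positive constants, and set $\nu_0=4m$. In \eqref{equ:amp}, write $X_i=X_i'+X_i''$, where $X_i'$ keeps the light summands and $X_i''$ the heavy ones. Then
\[
X_\Lambda\cdots X_1=X_\Lambda'\cdots X_1'+\sum_{i=1}^\Lambda X_\Lambda\cdots X_{i+1}\,X_i''\,X_{i-1}'\cdots X_1'.
\]
Let $S=(I\otimes H_\rho)X_\Lambda'\cdots X_1'$. With the classical algorithm for $H_\rho$, its depth is at most $6gf\sum_ip_i+\rho\le\nu/4+m\le\nu/2$.

We multiply the $i$th term of the sum by $I\otimes H_\rho$, and cut it into $U_iV_i$ at the inputs of the heavy summands of $X_i''$. By the Chernoff bound, these form a fraction at most $\exp(-p_if/3)$ of the coordinates. As $f\ge\nu/(2m)$, this is at most $2^{-\varepsilon\nu}$ for a constant $\varepsilon>0$. The other bounds follow from those on the $X_i$ in the proof of Lemma~\ref{lem:linear}.
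\end{proof}

\subsection{A logarithmic number of extra stages}
We apply Lemma~\ref{lem:rank} to successive groups of bits. The stages gained on one group allow a larger group next.

\begin{lem}\label{lem:log}
There is a positive integer $s_0=O(\log n)$ such that, for every $\nu\le n$, $H_\nu$ has a narrow algorithm of depth at most $\nu+s_0$ and unit cost $O(a\sqrt n)$.
\end{lem}
\begin{proof}
Let $\ell=\lceil\log(\Lambda+1)\rceil$. Choose a constant $\Delta\ge g$ such that, when Lemma~\ref{lem:rank} is applied to any $H_\mu$, the depths of $U_i$ and $V_i$ sum to at most $\Delta\mu-2\ell$. Choose $s_0=O(\log n)$ such that, for all real $s\ge s_0$, the integer $\mu=\lfloor s/\Delta\rfloor$ satisfies
\[
\mu\ge\nu_0,\qquad\mu\ge8\ell,\qquad2^{-\varepsilon\mu}\le1/n.
\]
We construct recursively, for $s\ge s_0$, a narrow algorithm for $H_\nu$ of depth at most $\nu+s$.

If $\nu\le\mu$, Lemma~\ref{lem:linear} gives depth at most $g\nu\le s$ and unit cost at most $a\sqrt n$. Otherwise, we apply Lemma~\ref{lem:rank} to $H_\mu$:
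\[
H_\nu=S\otimes H_{\nu-\mu}+\sum_{i=1}^\Lambda(U_i\otimes I)(I\otimes H_{\nu-\mu})(V_i\otimes I).
\]
We add these terms with Lemma~\ref{lem:sum} and $\ell_j=\ell$. In the last $\Lambda$ terms, we use the classical algorithm for $H_{\nu-\mu}$. This middle factor costs at most $2^{-\varepsilon\mu}n2^\nu\le2^\nu$, and the depth of the term, including the $2\ell$ stages of the sum, is at most $\Delta\mu+\nu\le\nu+s$. In the first term, we compute $H_{\nu-\mu}$ recursively with $s+\mu/4$ in place of $s$. The resulting depth is at most
\[
\mu/2+(\nu-\mu)+(s+\mu/4)+2\ell\le\nu+s.
\]

Each recursive step adds $O(a\sqrt\mu)$ to the unit cost, and has $\mu<n$. Since $s/(2\Delta)\le\mu\le s/\Delta$, it multiplies $s$ by at least $1+1/(8\Delta)$. The sum of the $\sqrt\mu$ is thus bounded by a geometric series, and is $O(\sqrt n)$.
\end{proof}

\subsection{The odd part of the Hadamard matrix}
Let $E_m$ be the $2^m\times2^m$ matrix of ones. Let $K_m$ have the entry $1$ where $y^Tx=1$ in $\mathbb F_2$, and $0$ elsewhere. Then
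\begin{equation}\label{equ:split}
H_m=E_m-2K_m.
\end{equation}
Only half of the entries in a non-zero row of $K_m$ are non-zero. This leaves room for an additional butterfly.

\begin{lem}\label{lem:odd}
For $m,m'\ge1$:
\begin{itemize}
\item $K_m\otimes H_1$ has an algorithm of depth $m$ and unit cost $O(m)$.
\item $K_m$ has a narrow algorithm of depth $m$ and unit cost $O(m)$.
\item $K_m\otimes K_{m'}\otimes H_1$ has a narrow algorithm of depth $m+m'$ and unit cost $O(m+m')$.
\end{itemize}
\end{lem}
\begin{proof}
Let $M$ be a stage with at most four rows and columns. We compute $K_m\otimes M$ on an input consisting of vectors $v(x)$, $x\in\mathbb F_2^m$. After $k$ stages, we hold
\[
\sigma_k(z)=\sum_{u\in\mathbb F_2^k}v(uz)\qquad\text{and}\qquad\tau_k(y,\beta,z)=M\sum_{u\in\mathbb F_2^k,\ y^Tu=\beta}v(uz),
\]
for all $z\in\mathbb F_2^{m-k}$, $y\in\mathbb F_2^k\setminus\{0\}$ and $\beta\in\mathbb F_2$, where juxtaposition denotes concatenation. For $k=0$, this is the input. The next stage is
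\begin{align*}
\sigma_{k+1}(z)&=\sigma_k(0z)+\sigma_k(1z),\\
\tau_{k+1}(0^k1,\beta,z)&=M\sigma_k(\beta z),\\
\tau_{k+1}(y\eta,\beta,z)&=\tau_k(y,\beta,0z)+\tau_k(y,\beta+\eta,1z),\qquad\text{for $y\ne0$ and $\eta\in\mathbb F_2$}.
\end{align*}
The output of index $y$ is $\tau_m(y,1)$ for $y\ne0$, and zero for $y=0$. Each of these $m$ stages has $O(2^m)$ rows and columns. Taking $M=H_1$ gives the first claim.

An entry of $\tau_k$ is used at most twice. An entry of $\sigma_k$ is used once in $\sigma_{k+1}$, and once per non-zero entry in the corresponding column of $M$. The algorithm is therefore narrow if $M$ has one non-zero entry per column. Taking $M=(1)$ gives the second claim.

For the third, we write $H_1=MM'^T$ with
\[
M=\begin{pmatrix}1&1&0&0\\0&0&1&-1\end{pmatrix},\qquad M'=\begin{pmatrix}1&0&1&0\\0&1&0&1\end{pmatrix}.
\]
As $K_{m'}$ is symmetric, transposing the narrow algorithm for $K_{m'}\otimes M'$ gives one for $K_{m'}\otimes M'^T$, of depth $m'$ and cost $O(m'2^{m'})$. We conclude with $K_m\otimes K_{m'}\otimes H_1=(K_m\otimes I\otimes M)(I\otimes K_{m'}\otimes M'^T)$.
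\end{proof}

\mypar{Iterated splitting} Given positive integers $m_0,\dots,m_{t-1}$, let $\mu_j=m_0+\dots+m_{j-1}$ and $K^{(j)}=K_{m_0}\otimes\dots\otimes K_{m_{j-1}}$. For $\mu_t\le\nu$, using \eqref{equ:split} $t$ times yields
\begin{equation}\label{equ:tele}
H_\nu=\sum_{j=0}^{t-1}(-2)^jK^{(j)}\otimes E_{m_j}\otimes H_{\nu-\mu_{j+1}}+(-2)^tK^{(t)}\otimes H_{\nu-\mu_t}.
\end{equation}
To compute a factor $E_m\otimes H_r$, we add $2^m$ vectors, apply the classical algorithm to their sum, and replicate the result. The unit cost is at most $2+r2^{-m}$. The depth is $m+r$, or $2m+r$ for a narrow algorithm.

\subsection{Proof of Theorem~\ref{trm:one}}
\mypar{Lower bound} In depth $n$, at most $2^n$ paths arrive at an output, and they must come from all $2^n$ inputs. They thus form a complete binary tree whose leaves are distinct inputs. For $1\le k\le n$, this tree contains $2^{n-k}$ distinct additions of stage $k$.

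Such an addition computes a linear form in a set $X$ of $2^k$ inputs. Let $Y$ be the set of outputs whose tree contains it. Restricted to $X$, every row of $H_n$ indexed by $Y$ is a multiple of this form. The submatrix on $Y\times X$ has rank one and entries of modulus $1$, so its spectral norm is $\sqrt{|X||Y|}$. This is at most $\|H_n\|=\sqrt N$, hence $|Y|\le2^{n-k}$. Counting over the $N$ trees shows that stage $k$ has at least $N$ additions.

\mypar{Upper bound} We may assume that $n$ is large, as the classical algorithm covers bounded $n$. Let $k=\lceil\log n\rceil$ and $t=s_0+k$, so that $t(k+1)\le n-k$. For $n-k\le\nu\le n$, we use \eqref{equ:tele} with all $m_j=k$. In every term, we pair each factor $K_k$ with a factor $H_1$ of the trailing Hadamard matrix. By Lemma~\ref{lem:odd}, each pair saves one stage.

The term of index $j<t$ then has depth $\nu-j$ and unit cost $O(tk)$. In the last term, we compute the unpaired part of the Hadamard matrix with Lemma~\ref{lem:log}. This gives depth $\nu-t+s_0=\nu-k$ and unit cost $O(tk+a\sqrt n)$. Altogether, $H_\nu$ is a sum of $t+1$ terms of total unit cost $O(t^2k+a\sqrt n)=O(a\sqrt n)$, whose depths satisfy
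\begin{equation}\label{equ:kraft}
\sum_j2^{D_j}\le2^\nu\left(2+2^{-k}\right).
\end{equation}

This is slightly too much for depth $\nu+1$. We recover the difference by treating a few inputs classically. For $1\le i\le k$, consider the $2^{n-i}$ inputs whose index starts with $0^{i-1}1$. Their contribution to the result is obtained by applying $H_{n-i}$ and replicating its outputs with signs. We expand it into $t+1$ terms as above. The remaining $2^{n-k}$ inputs, whose index starts with $0^k$, give one more term. We compute it with the classical algorithm, in depth $n-k$ and with cost $O(N)$. By \eqref{equ:kraft}, the depths of all these terms satisfy
\[
\sum_j2^{D_j}\le\left(2^n-2^{n-k}\right)\left(2+2^{-k}\right)+2^{n-k}=2^{n+1}-2^{n-2k}.
\]
Lemma~\ref{lem:sum} with $\ell_j=n+1-D_j$ now yields depth $n+1$. There are $O(\log^2n)$ terms, and replicating and adding each of them costs $O(N)$. The total cost is
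\[
\sum_{i=1}^k2^{n-i}\,O(a\sqrt n)+O(N\log^2n)=O(aN\sqrt n)=O(N\sqrt n\log^cn).\qquad\square
\]

\section{Proof of Theorem~\ref{trm:net}}\label{sec:net}
We first show that a narrow algorithm is essentially a network. We then use \eqref{equ:tele} with growing $m_j$, and finish with the two lower bounds.

\subsection{From narrow algorithms to networks}
\begin{lem}\label{lem:net}
A narrow algorithm for $H_n$ of depth $D$ and cost $z$ yields a network with $D+1$ stages and size at most $2z$.
\end{lem}
\begin{proof}
We delete the values that lie on no path from an input to an output. No stage then has a zero row or column. Suppose that stage $M_k$ has format $w_k\times w_{k-1}$, and that $z_k$ of its rows and $z_k'$ of its columns have two non-zero entries. Counting these entries gives $w_k+z_k=w_{k-1}+z_k'$. As $w_0=w_D$, we get $\sum_kz_k'=\sum_kz_k\le z$.

Write $M_k=A_kC_k$, where $C_k$ makes one copy of a value for each of its uses, and $A_k$ combines the copies. In
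\[
H_n=A_D\,(C_DA_{D-1})\cdots(C_2A_1)\,C_1,
\]
each factor has one block per value, with one column per operand and one row per use. At most $2z$ of these blocks are not wires.
\end{proof}

\subsection{Upper bound}
The classical algorithm covers $s<14$ and bounded $n$. For $s>\log n$, we pad the network obtained for $\lfloor\log n\rfloor$ with wires. We thus assume that $n$ is large and $14\le s\le\log n$. We use \eqref{equ:tele} with $\nu=n$, $t=2s_0$, and
\[
m_j=s-13+\lfloor j/4\rfloor,\qquad\ell_j=6+\lfloor j/16\rfloor\quad\text{for }j<t,\qquad\ell_t=1.
\]
Then $\sum_j2^{-\ell_j}\le1$, and $\mu_t+t=O(\log^2n)$ is smaller than $n$.

In each term, we group the factors of $K^{(j)}$ two by two, and attach to each group a factor $H_1$ of the trailing Hadamard matrix. By Lemma~\ref{lem:odd}, the term $j<t$ has a narrow algorithm of depth $D_j=n+m_j-\lfloor j/2\rfloor$ and unit cost $O(\mu_t+n2^{-m_j})$. Since $\lfloor j/4\rfloor+2\lfloor j/16\rfloor\le\lfloor j/2\rfloor$, we have
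\[
D_j+2\ell_j\le n+s-1.
\]
For the last term, Lemma~\ref{lem:log} gives depth $D_t=n-t/2+s_0=n$ and unit cost $O(\mu_t+a\sqrt n)$. The same inequality thus holds for $j=t$.

Lemma~\ref{lem:sum} provides a narrow algorithm of depth $n+s-1$. As $\sum_j2^{-m_j}\le2^{16-s}$, its unit cost is $O(n2^{-s}+\log^3n+a\sqrt n)$. Lemma~\ref{lem:net} turns it into the required network.

\subsection{Lower bounds}
\mypar{Any number of wires} Consider a network with $D=n+s$ stages. As $H_n$ has no zero entry, we can select one path from each input to each output. Walking backwards from a fixed output, a path is determined by the binary choices made in the blocks with two columns. The $N$ selected paths give a prefix-free binary code, whose average length is at least $n$. Over all outputs, the selected paths therefore visit at least $N^2n$ blocks other than wires, counted with multiplicity.

A block of stage $k$ is reached from at most $2^k$ inputs, and reaches at most $2^{D-k+1}$ outputs. It thus lies on at most $2^{D+1}$ selected paths, and the size is at least $N^2n/2^{D+1}=Nn/2^{s+1}$.

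\mypar{Exactly $N$ wires} If all stages $M_k$ are $N\times N$, they are invertible, and so are their blocks. We use the uncertainty principle $|\supp v|\,|\supp H_nv|\ge N$ for $v\ne0$ \cite{DS}, which follows from
\[
N\|v\|_2^2=\|H_nv\|_2^2\le|\supp H_nv|\,\|v\|_1^2\le|\supp H_nv|\,|\supp v|\,\|v\|_2^2.
\]
Suppose that a coordinate after stage $k$ only meets wires in stages $k+1,\dots,k+s+1$. Let $e$ be its unit vector, and $v=(M_k\cdots M_1)^{-1}e$. Then $|\supp v|\le2^k$ and $|\supp H_nv|\le2^{D-k-s-1}=2^{n-k-1}$, a contradiction. Any $s+1$ consecutive stages therefore contain at least $N/2$ blocks of format $2\times2$. There are $\lfloor(n+s)/(s+1)\rfloor\ge n/(s+1)$ disjoint such groups of stages.\hfill$\square$

\section{Proof of Theorem~\ref{trm:dft}}\label{sec:dft}
We choose lengths for which the DFT is a Kronecker product of small matrices, and again separate a part of low rank. We now do so with three passes over auxiliary control bits, a device taken from \cite{Ye}, where the three passes are credited to Bebel. In this section, $n$ is large and $\tilde O$ hides powers of $\log n$.

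\mypar{Choice of the length} Let $t=\lceil\log n\rceil^{10}$. Let $r_1,\dots,r_k$ be the first odd primes, with $k$ maximal such that $r_1\cdots r_k\le2^{n-t}$. By Chebyshev's estimates, $r_{k+1}=O(n)$ and $k=\Theta(n/\log n)$. There is thus an integer $e$ with $t\le e\le t+O(\log n)$ such that $Q=2^er_1\cdots r_k$ satisfies $2^{n-1}<Q\le2^n$. Up to permutations \cite{Good},
\[
\dft_Q=\dft_{2^e}\otimes\dft_{r_1}\otimes\dots\otimes\dft_{r_k}.
\]
The radix-2 algorithm computes the first factor with depth and unit cost $e$. It remains to compute copies of $I_{2^t}\otimes\dft_{r_1}\otimes\dots\otimes\dft_{r_k}$.

\mypar{One group of primes} We split the primes into $t^2$ groups of size $O(k/t^2)$. Let $G$ be the Kronecker product of the DFTs of one group. It is shown in \cite[Section~3]{OA2} that $\dft_r$ is a product of $O(1+\log^4r)$ matrices of order $r$, each of which is monomial or applies invertible $2\times2$ matrices to disjoint pairs of coordinates. By Gaussian elimination, $\dft_{r_i}$ is thus a product of monomial matrices and $O(\log^4n)$ shear layers.

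As in \cite{OA1,OA2}, we align these products, padding with empty layers. A Kronecker product of shear layers is, up to monomial factors, a direct sum of matrices $Z^{\otimes j}$, here with $j=O(k/t^2)$. By \eqref{equ:zeta}, $G$ has unit cost $\tilde O(\sqrt n)$ and depth at most $d=O(n\log^3n/t^2)$. The same holds for $G^{-1}$, because $G^2$ is monomial.

\mypar{A batch of groups} Consider $t$ groups, with matrices $G_1,\dots,G_t$, and let $Y=I_{2^t}\otimes G_1\otimes\dots\otimes G_t$. We associate the $i$th of the $t$ control bits with $G_i$, and use
\[
\begin{pmatrix}I&G_i\\0&I\end{pmatrix}\begin{pmatrix}I&0\\-G_i^{-1}&I\end{pmatrix}\begin{pmatrix}I&G_i\\0&I\end{pmatrix}=\begin{pmatrix}0&G_i\\-G_i^{-1}&0\end{pmatrix}.
\]
The right side is $I_2\otimes G_i$ up to a monomial factor on the left. Taking the Kronecker product over $i$ gives $Y=P_0P_3P_2P_1$ with $P_0$ monomial. Each pass $P_1,P_2,P_3$ consists of $t$ rounds of updates between registers indexed by the control bits. Along a path within one pass, every use of a matrix $G_i^{\pm1}$ changes the Hamming weight of these bits by one, always in the same direction.

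Let $\lambda=\sqrt{t\log n}$, and let $\Pi$ project on the registers whose weight is within $\lambda$ of $t/2$. By Hoeffding's inequality, the other registers form a fraction at most $2/n^2$. As the weight is monotone in a pass, $\Pi P_h\Pi$ is computed exactly without them, in depth at most $t+2\lambda d$. Hence
\[
S=P_0\,\Pi P_3\Pi P_2\Pi P_1\Pi
\]
has depth $O(t+\lambda d)$. Replacing the four projections by $I$ one at a time writes $Y-S$ as a sum of four products that contain $I-\Pi$. We cut each of them there into $UV$. The inner dimension is a fraction at most $2/n^2$ of the total, and $U$ and $V$ have depth $O(td)$. All these matrices cost $\tilde O(\sqrt n)$ per input of $Y$.

\mypar{All the groups} The $t^2$ groups form $t$ batches $Y_1,\dots,Y_t$, which share the same control bits. We have
\[
Y_t\cdots Y_1=S_t\cdots S_1+\sum_{j=1}^tY_t\cdots Y_{j+1}\,(Y_j-S_j)\,S_{j-1}\cdots S_1.
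\]
The product $Y_t\cdots Y_{j+1}$ acts neither on the control bits nor on the primes of batch $j$. In each term $UV$ of $Y_j-S_j$, we can thus move it between $U$ and $V$. There, we apply its factors $\dft_{r_i}$ as dense matrices. This takes depth at most $\sum_i\lceil\log r_i\rceil\le n+k$, and $\sum_ir_i=O(n^2)$ additions per coordinate on a fraction $2/n^2$ of the coordinates.

Adding the $4t+1$ terms with Lemma~\ref{lem:sum}, we obtain for $\dft_Q$ the unit cost $\tilde O(\sqrt n)$ and the depth
\[
n+k+e+O(t^2+t\lambda d)=n+O(n/\log n).
\]
This proves the first statement.

\mypar{Any length} Given $N$, we pick a length $Q$ as above with $2N\le Q\le8N$. Bluestein's reduction \cite{Bluestein} computes $\dft_N$ with two successive transforms $\dft_Q$, together with diagonal matrices, a permutation, zero padding and truncation. These last operations are free, which proves the second statement.\hfill$\square$

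\section{Conclusion}
The $n$-stage butterfly algorithms are optimal for the WHT at their own depth. With one more stage and unbounded fan-out, the cost drops to within a power of $\log n$ of the unrestricted optimum. This power enters Theorems~\ref{trm:one} and~\ref{trm:net} only through Lemma~\ref{lem:linear}, so narrow algorithms of depth $O(n)$ and cost $O(N\sqrt n)$ would remove it from both. We leave open whether $\dft_{2^n}$ can be computed with cost $o(Nn)$ at depth $n+O(1)$. Its twiddle factors prevent us from moving the later stages inside a term of low rank.

\begin{thebibliography}{99}
\bibitem{AR} J.~Alman and K.~Rao. Faster Walsh-Hadamard and discrete Fourier transforms from matrix non-rigidity. In \emph{Proc. STOC}, 2023. arXiv:2211.06459.
\bibitem{AW} J.~Alman and R.~Williams. Probabilistic rank and matrix rigidity. In \emph{Proc. STOC}, 2017.
\bibitem{Bluestein} L.~I. Bluestein. A linear filtering approach to the computation of discrete Fourier transform. \emph{IEEE Trans. Audio Electroacoust.}, 18(4):451--455, 1970.
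\bibitem{Catalytic} H.~Buhrman, R.~Cleve, M.~Kouck\'y, B.~Loff, and F.~Speelman. Computing with a full memory: catalytic space. In \emph{Proc. STOC}, 2014.
\bibitem{DS} D.~L. Donoho and P.~B. Stark. Uncertainty principles and signal recovery. \emph{SIAM J. Appl. Math.}, 49(3):906--931, 1989.
\bibitem{Golumbic} M.~C. Golumbic. Combinatorial merging. \emph{IEEE Trans. Comput.}, C-25(11):1164--1167, 1976.
\bibitem{Good} I.~J. Good. The interaction algorithm and practical Fourier analysis. \emph{J. Roy. Statist. Soc. Ser. B}, 20(2):361--372, 1958.
\bibitem{OA1} OpenAI. An explicit power saving for the exact discrete Fourier transform. Preprint, github.com/openai/math, September 2026.
\bibitem{OA2} OpenAI. Finite tensor savings and exact Fourier circuits. Preprint, github.com/openai/math, September 2026.
\bibitem{Pan} V.~Ya. Pan. The trade-off between the additive complexity and the asynchronicity of linear and bilinear algorithms. \emph{Inform. Process. Lett.}, 22(1):11--14, 1986.
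\bibitem{Papadimitriou} C.~H. Papadimitriou. Optimality of the fast Fourier transform. \emph{J. ACM}, 26(1):95--102, 1979.
\bibitem{SP} F.~Serre and M.~P\"uschel. Characterizing and enumerating Walsh-Hadamard transform algorithms. arXiv:1710.08029, 2017.
\bibitem{Ye} L.~Ye. Depth-size tradeoffs for the Walsh-Hadamard transform. arXiv:2612.27217, 2026.
\end{thebibliography}
\end{document}
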